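\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\nat}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Hist}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\untila}{\mathbin{\mathcal U\forall}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\logic}{CTL*+Sync$^\infty$}

\title{{\bf Synchronization in Random Computation Trees}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We study synchronization operators of the logic CTL+Sync on the random trees generated by finite multi-type branching processes. These operators require that all paths satisfy a property at the same depth, and they are not regular. We show that synchronizing infinitely often obeys a threshold law. Every infinite path carries a load, computed from the rules and the first two moments of the process. Almost surely, the tree synchronizes infinitely often if and only if the total load is at most~$1$ for some residue class of depths.

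For processes with rational probabilities we derive two results on model-checking. First, deciding whether the tree synchronizes at least once with probability~$1$ is EXPSPACE-complete. Second, we consider CTL* with arbitrarily nested operators for synchronization at infinitely many depths. For each process, every formula of this logic is almost surely equivalent to an MSO formula, and its probability is a computable algebraic number. This extends the probabilistic Rabin tree theorem to a non-regular logic. The extension fails for synchronizing at least once, whose probability can be transcendental.
\end{abstract}

\section{Introduction}

A system whose components spawn new components at random defines a probability distribution over computation trees. The standard finite model of such systems is the multi-type branching process. Its verification is well understood for regular specifications. Algorithms are known for deterministic tree automata~\cite{CDK12} and for linear-time properties~\cite{KSW21}. By the probabilistic Rabin tree theorem of Niwi\'nski, Parys, and Skrzypczak~\cite{NPS23}, the probability of every MSO formula is a computable algebraic number.

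Synchronization is a basic property that these results do not cover. It asks that all components be in a good state at the same moment. Chatterjee and Doyen~\cite{CD16} expressed it in their logic CTL+Sync by placing the temporal quantifier before the path quantifier. The formula $F\forall q$ (eventual synchronization) says that at some depth all paths satisfy~$q$, and $GF\forall q$ (weak synchronization) says that there are infinitely many such depths. These properties are not regular, and on finite Kripke structures they are NP-complete to check~\cite{CD16}. The logic remains decidable on one-counter automata~\cite{AAB23}. In probabilistic models, synchronization has been studied for the distribution of a single token in a Markov decision process~\cite{DMS19}, while random spawning has been studied under an interleaving semantics~\cite{BKL14}.

In a random tree, synchronization depends on more than the rules and the expected numbers of children. Consider a server that launches a job with probability $1/2$ at each step. At each step, a job splits into three with probability $t/3$, terminates with probability $2t/3$, and otherwise continues, where $0<t<1$. The rules and the expected numbers do not depend on~$t$. Yet the system is almost surely free of jobs infinitely often if $t\geq 1/2$, and almost surely only finitely often if $t<1/2$. For one irreducible critical population with immigration, this role of the variance is classical~\cite{Pak71,Zub72,Kap73}. A general process may contain a random number of servers with internal states, chains of critical populations, and periodic behaviours that interfere. The question is whether synchronization can be decided for all finite branching processes.

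\paragraph*{Contributions}
We first characterize weak synchronization in every finite branching process. We assign computable loads to the infinite paths. Almost surely, $GF\forall q$ holds if and only if the loads sum to at most~$1$ for some residue class of depths (Theorem~\ref{theo:threshold}). The characterization includes the boundary case where the sum equals~$1$.

We then show that, for rational probabilities and atomic propositions $p,q$, it is EXPSPACE-complete to decide whether $F\forall q$ or $p\untila q$ holds with probability~$1$ (Theorem~\ref{theo:expspace}). The components of a branching process never communicate. However, to avoid synchronization they must take turns in violating~$q$, and this is enough to simulate a Petri net. The upper bound combines the threshold law with an argument in the style of Rackoff~\cite{Rac78}.

In Section~\ref{sec:star} we extend CTL* with operators $GF\psi$ and $FG\psi$, where $\psi$ is a Boolean combination of statements about all nodes or some node at the current depth. The operators can be nested freely. For each rational process, every formula of this logic is almost surely equivalent to a computable MSO formula, so its probability is algebraic and computable (Theorem~\ref{theo:regular}). The logic does not contain $F\forall$, for which this statement is false (Remark~\ref{rmk:mahler}). We do not treat the existential until operator $\mathcal U\exists$ of~\cite{CD16}.

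Our probabilistic estimates follow classical lines. They build on the survival asymptotics for critical processes of Joffe and Spitzer~\cite{JS67} and of Foster and Ney~\cite{FN76}, and on the second-moment argument of Kochen and Stone~\cite{KoS64}. We prove the forms that we need, since the boundary case requires summable error terms.

\section{Branching Processes + Synchronization}

A \emph{branching process} is a tuple $\langle T,\Pi,\pi,\Delta\rangle$, where $T$ is a finite set of $d$ \emph{types}, $\Pi$ is a finite set of atomic propositions, and $\pi:T\to 2^\Pi$ is a labeling. For each type $x$, $\Delta(x)$ is a probability distribution with finite support over non-empty words of types, called the \emph{rules} of~$x$. The process is \emph{rational} if all probabilities are rational. As an input, it is given by the list of its rules, with probabilities in binary.

Starting from a root of type $x$, every node draws a rule independently, which gives the types of its children. \emph{Generation}~$n$ is the set of nodes at depth~$n$, and its \emph{population} is the vector in $\nat^T$ that counts the nodes of each type. We may also start from any population~$z$. We write $\PP_x$ and $\PP_z$ for the resulting measures. An event is \emph{possible} if it has positive probability. A Kripke structure is a branching process with one rule per type.

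\subsection{Syntax and semantics}

Formulas are evaluated at a node, and generations are counted from that node. We use the following operators of~\cite{CD16}:
\begin{itemize}
\item $\varphi_1\untila\varphi_2$ holds if, for some $k\geq 0$, all nodes of generation $k$ satisfy $\varphi_2$ and all nodes of earlier generations satisfy $\varphi_1$. We let $F\forall\varphi\equiv{\sf true}\untila\varphi$.
\item $GF\forall\varphi$ holds if, for infinitely many $k$, all nodes of generation $k$ satisfy~$\varphi$.
\end{itemize}
We fix a set of \emph{bad} types, namely those that violate the proposition $q$ to be synchronized. A population is \emph{dirty} if it contains a bad type, and \emph{clean} otherwise.

Let $G_n$ be the set of types from which it is possible that generation $n$ is clean. Then $G_{n+1}$ consists of the types that have a rule with all children in $G_n$. Hence this sequence is computable and ultimately periodic.

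We use two standard facts.
\begin{itemize}
\item[(F1)] Consider a process with finitely many rules, empty rules being allowed, whose matrix of expected numbers of children is positive. If the spectral radius is at most $1$, then the process dies out almost surely, unless every rule has exactly one child. If the spectral radius exceeds $1$, then survival is possible, and almost surely on survival the population grows exponentially~\cite[Chapter~V]{AN72}.
\item[(F2)] Let $\Hist_n$ be the history up to generation~$n$. For every event $A$, almost surely $\PP(A\mid\Hist_n)$ tends to the indicator of~$A$. For events $A_n$ determined by $\Hist_n$, almost surely $\sum_n\PP(A_{n+1}\mid\Hist_n)<\infty$ implies that only finitely many $A_n$ occur. These are L\'evy's zero-one law and the conditional Borel--Cantelli lemma~\cite{Wil91}.
\end{itemize}

\subsection{Loads}

Write $x\to y$ if $y$ occurs in a rule of~$x$. A non-trivial strongly connected component (SCC) of this graph is \emph{singular} if each of its rules has exactly one child in the SCC. Otherwise it is \emph{subcritical}, \emph{critical}, or \emph{supercritical}, according to whether its matrix of expected numbers of children has spectral radius less than, equal to, or greater than~$1$.

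There are $2^{d^2}$ relations on $T$, so for some $1\leq D\leq 2^{d^2}$ the relation $\to^D$ is idempotent. We fix the least such $D$ and write $\Rightarrow$ for $\to^D$. This relation is transitive. A type $x$ lies on a cycle if and only if $x\Rightarrow x$, and we then call it \emph{cyclic}.

A \emph{class} is an equivalence class of cyclic types under mutual $\Rightarrow$. The classes are the usual periodic classes of the non-trivial SCCs, and $D$ is a multiple of all periods. A path that starts in a class $C$ and stays in its SCC is, after $r$ steps, in a class denoted by $C+r$. A class has the kind (singular, critical, and so on) of its SCC.

For each \emph{residue} $0\leq r<D$, the generations $r,r+D,r+2D,\dots$ form a branching process, the \emph{skeleton}, whose rules do not depend on~$r$. Let $y_1,\dots,y_k$ be the random children of $x$ in the skeleton. Its mean matrix $M$ and its quadratic forms $Q_x$ are defined by
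\[
(Mh)(x)=\EE\sum_i h(y_i),\qquad Q_x(h)=\EE\sum_{i<j}h(y_i)h(y_j).
\]
For a class $C$, the submatrix $M_C$ is positive, and its spectral radius is the $D$th power of that of the SCC. In a singular class $C$, every node has exactly one skeleton child in~$C$. In a critical or supercritical class $C$, some type can have two skeleton children in~$C$, because some rule of the SCC has two children in the SCC. By (F1), almost surely every infinite path eventually stays in a singular or supercritical SCC.

A type $x$ is \emph{relevant} if it is bad or if $x\Rightarrow y$ for some bad~$y$. In a class, either all types are relevant or none is. The \emph{rank} of $x$ is $\infty$ if $x\Rightarrow C$ for some relevant singular or supercritical class~$C$. Otherwise, it is the largest $k\geq0$ such that $x\Rightarrow C_1\Rightarrow\dots\Rightarrow C_k$ for distinct relevant critical classes~$C_i$. Define $c:T\to[0,\infty]$ as follows, with the convention $0\cdot\infty=0$.
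\begin{itemize}
\item Let $c(x)=0$ if $x$ has rank $0$, and $c(x)=\infty$ if $x$ has rank at least~$2$.
\item For a critical class $C$ of rank $1$, let $v$ and $w$ be positive right and left eigenvectors of $M_C$ for the eigenvalue $1$, with $w\cdot v=1$. Extend $v$ by $0$ outside~$C$. On $C$ let $c=v/\sigma$, where $\sigma=\sum_{x\in C}w(x)Q_x(v)>0$.
\item On the set $R$ of the remaining types of rank $1$, let $c$ solve the equations $c(x)=(Mc)(x)$. The solution is unique because all classes in $R$ are subcritical.
\end{itemize}
A singular class $C$ is \emph{blocked} if $C\cap G_{nD}=\emptyset$ for some $n$, and hence for all larger~$n$. The \emph{load} $\lambda(C)$ of a class is $\infty$ if $C$ is blocked, or if $C$ is relevant and supercritical. If $C$ is singular and not blocked, then
\begin{equation}\label{eq:load}
\lambda(C)=\sum_{x\in C}\nu(x)\sum_{y\notin C}M(x,y)\,c(y),
\end{equation}
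where $\nu$ is the stationary distribution of the stochastic matrix $M_C$. All other classes have load~$0$.

On an infinite path $\rho$ of the tree, the types at depths $r,r+D,\dots$ eventually stay in one class $C_r(\rho)$. The \emph{total load} at residue $r$ is the random variable
\[
\Lambda_r=\sum_{\rho}\lambda(C_r(\rho)),
\]
where the sum is over all infinite paths and means the supremum of its finite subsums.

\begin{remark}\label{rmk:compute}
The loads are computable when the probabilities are real algebraic numbers. For a rational process, the finite loads are rational and computable in exponential time. Indeed, if $M_1$ is the mean matrix of the original process, then $M=M_1^D$, and the quadratic forms for $n$ steps satisfy $Q^{(n+1)}_x(h)=Q^{(1)}_x(M_1^nh)+\sum_yM_1(x,y)Q^{(n)}_y(h)$. It remains to compare spectral radii with $1$, to solve linear systems of dimension at most $d$, and to inspect $G_{nD}$ for $n\leq 2^d$.
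\end{remark}

\begin{remark}\label{rmk:example}
The example of the introduction has a server $s$, a bad type $j$ for jobs, and an idle type~$e$. The rules of $s$ are $sj$ and $s$, each with probability $1/2$. The rules of $j$ are $jjj$, $jee$, and $eee$, with probabilities $t/3$, $1-t$, and $2t/3$. The only rule of $e$ is~$e$. Here $D=2$, $M(s,j)=1$, and $\sigma=2t$. The path of the server has load $1/(2t)$, and all other paths have load~$0$.
\end{remark}

\section{Weak Synchronization}

\begin{theorem}\label{theo:threshold}
For every branching process, initial population, and residue $r$, almost surely the following are equivalent:
\begin{itemize}
\item infinitely many generations $n\equiv r\pmod D$ are clean;
\item $\Lambda_r\leq 1$.
\end{itemize}
Hence, almost surely, $GF\forall q$ holds if and only if $\min_r\Lambda_r\leq1$.
\end{theorem}

In the rest of this section, children and generations refer to the skeleton started at depth $r$, and $Z_n$ is its $n$th population. Let $h_n(x)$ be the probability that generation $n$ from $x$ is dirty, and let $u_n=1-h_n$. Note that $h_n$ vanishes on irrelevant types. A node of finite rank almost surely has finitely many relevant descendants, by (F1) and K\"onig's lemma. Thus $h_n(x)\to0$ if $x$ has finite rank.

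A \emph{source} is a relevant singular class whose possible children outside the class all have finite rank. By~\eqref{eq:load}, every relevant singular class of finite load is a source. The proof uses Lemma~\ref{lem:source} below, which gives the following estimates for $x$ in a source~$C$:
\begin{equation}\label{eq:source}
u_n(x)=\Theta(n^{-\lambda(C)})\ \text{ if }\lambda(C)<\infty,
\qquad u_n(x)=O(n^{-2})\ \text{ otherwise.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theo:threshold}]
{\bf Total load greater than $1$.}
Every node in a relevant class $C$ has a bad child with probability at least some $\varepsilon>0$. If $Z_n$ has $N_n$ nodes in $C$, then $Z_{n+1}$ is clean with conditional probability at most $(1-\varepsilon)^{N_n}$. By (F2), if $N_n$ grows at least linearly, then almost surely only finitely many generations are clean.

If $\Lambda_r>1$, then some finite set of paths, each of positive load, has total load greater than~$1$. There are three cases. In each of them we use almost-sure properties of subtrees, which hold simultaneously at all of the countably many nodes.
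\begin{itemize}
\item One of the paths ends in a relevant supercritical class. The number of nodes in this class grows exponentially by (F1), and the observation above applies.
\item One of the paths ends in a singular class $C$ that is not a source. Then $C\Rightarrow C'$ for some relevant class $C'\neq C$ that is singular or supercritical. A node in $C$ has a unique line of descendants in~$C$. At each step, this line produces a child in $C'$ with conditional probability bounded below. Almost surely it therefore produces at least linearly many. If $C'$ is singular, then the number of nodes in $C'$ grows at least linearly. If $C'$ is supercritical, then almost surely one of these independent children has an infinite line in $C'$, and the first case applies.
\item All the paths end in sources. At some generation $m$ they pass through distinct nodes in their final classes. By independence and~\eqref{eq:source}, the conditional probability given $\Hist_m$ that $Z_{m+n}$ is clean is $O(n^{-\theta})$ for some $\theta>1$. The Borel--Cantelli lemma concludes.
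\end{itemize}

{\bf Total load at most $1$.}
Call a type \emph{settled} if it has finite rank or belongs to a source of finite load. Children of settled nodes are settled. If infinitely many nodes are unsettled, then by K\"onig's lemma they contain an infinite path. Almost surely this path ends in a singular or supercritical class, which has infinite load because it is unsettled. Hence, almost surely on $\{\Lambda_r\leq1\}$, all late generations are settled. From then on, the number of nodes in each source is constant, and $\Lambda_r$ is the sum of their loads.

Fix these numbers of nodes, with total load $\theta\leq1$, and let $A_n$ be the event that $Z_n$ is clean. We use~\eqref{eq:source} for the nodes in sources, and $u_n\to1$ for the other nodes. This gives constants $K,\kappa>0$ such that every settled population $z$ with the fixed numbers satisfies
\begin{equation}\label{eq:twosided}
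\PP_z(A_n)\leq Kn^{-\theta}\ \text{ for all }n\geq1,
\qquad \liminf_n n^{\theta}\,\PP_z(A_n)\geq\kappa .
\end{equation}
Let $X_N$ be the number of events among $A_1,\dots,A_N$ that occur, and let $g_N=\sum_{n=1}^Nn^{-\theta}$, which tends to infinity. The lower bound in~\eqref{eq:twosided} gives $\EE_zX_N\geq(\kappa-o(1))g_N$. The Markov property and the upper bound give $\PP_z(A_m\cap A_n)\leq K(n-m)^{-\theta}\,\PP_z(A_m)$ for $m<n$. Hence $\EE_zX_N^2\leq(1+2Kg_N)\,\EE_zX_N$. By the Paley--Zygmund inequality,
\[
\PP_z\big(X_N\geq\tfrac12\EE_zX_N\big)\geq\frac{(\EE_zX_N)^2}{4\,\EE_zX_N^2}\geq\frac{\kappa}{8K}-o(1).
\]
Since $\EE_zX_N\to\infty$, the event $A$ that infinitely many $A_n$ occur satisfies $\PP_z(A)\geq\kappa/(8K)$, for every such~$z$. Therefore, almost surely on $\{\Lambda_r\leq1\}$, the conditional probability $\PP(A\mid\Hist_n)$ does not tend to~$0$. By (F2), $A$ occurs.
\end{proof}

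It remains to prove~\eqref{eq:source}. We start with the types of finite rank.

\begin{lemma}\label{lem:mortal}
If $x$ has rank at most $1$, then $h_n(x)=c(x)/n+O(n^{-2}\log n)$. If $x$ has finite rank at least $2$, then $n\,h_n(x)\to\infty$.
\end{lemma}

\begin{proof}
We have $h_{n+1}(x)=\Phi_x(h_n)$, where $\Phi_x(h)=\EE[1-\prod_i(1-h(y_i))]$. On $[0,1]^T$ the polynomial $\Phi_x$ is monotone and Lipschitz. By inclusion-exclusion,
\begin{equation}\label{eq:bonf}
\begin{gathered}
(Mh)(x)-Q_x(h)\leq\Phi_x(h)\leq(Mh)(x),\\
\Phi_x(h)=(Mh)(x)-Q_x(h)+O(\|h\|^3),
\end{gathered}
\end{equation}
where the norm is taken over the possible children of~$x$.

{\bf Rank $0$.} The restriction of $M$ to the relevant types of rank $0$ has spectral radius less than~$1$. By~\eqref{eq:bonf}, $h_n(x)=O(\gamma^n)$ for some $\gamma<1$.

{\bf Critical classes of rank $1$.} Let $C$ be such a class, let $h^C_n$ be $h_n$ with the entries outside $C$ set to $0$, and let $s_n=w\cdot h_n^C$. Then $s_n$ has the order of $\|h^C_n\|$, is positive for $n\geq1$, and tends to~$0$. Monotonicity and~\eqref{eq:bonf} give $s_{n+1}\geq s_n-O(s_n^2)$. Thus $1/s_{n+1}\leq1/s_n+O(1)$, and $s_n=\Omega(1/n)$.

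The children outside $C$ have rank $0$, so they contribute $O(\gamma^n)=O(s_n^3)$. Hence, for $x\in C$,
\begin{equation}\label{eq:crit}
h_{n+1}(x)=(M_Ch_n^C)(x)-Q_x(h_n^C)+O(s_n^3).
\end{equation}
In particular $s_{n+1}/s_n\to1$. The vector $e_n=h_n^C-s_nv$ satisfies
\[
e_{n+1}=(M_C-vw^{\top})\,e_n+O(s_n^2).
\]
By the Perron--Frobenius theorem, the powers of $M_C-vw^\top$ decay exponentially. Unrolling the recurrence and using $s_{n+1}/s_n\to1$, we get $e_n=O(s_n^2)$.

Multiplying~\eqref{eq:crit} by $w$ now gives $s_{n+1}=s_n-\sigma s_n^2+O(s_n^3)$, that is,
\[
1/s_{n+1}=1/s_n+\sigma+O(s_n).
\]
Summing this first gives $s_n\sim1/(\sigma n)$, and then $1/s_n=\sigma n+O(\log n)$. Therefore $h_n^C=v/(\sigma n)+O(n^{-2}\log n)$.

{\bf Other types of rank $1$.} The powers of $M_R$ decay exponentially, and the children outside $R$ are covered by the previous cases. The upper bound in~\eqref{eq:bonf} thus gives $h_n=O(1/n)$ on $R$, so that $h_{n+1}=Mh_n+O(n^{-2})$ on~$R$. Since $c=Mc$ on $R$, the restriction $e_n$ of $h_n-c/n$ to $R$ satisfies $e_{n+1}=M_Re_n+O(n^{-2}\log n)$. Hence $e_n=O(n^{-2}\log n)$.

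{\bf Finite rank at least $2$.} There are distinct critical classes $C'$ and $C$ with $x\Rightarrow C'\Rightarrow C$, where $C$ has rank~$1$. For fixed $k$, we apply the lower bound in~\eqref{eq:bonf} to $k$ steps of the skeleton and to the vector $h_n^C$. This gives
\[
\liminf_n n\,h_{n+k}(x)\geq\sum_{y\in C}M^k(x,y)\,c(y).
\]
Consider the paths that move from $x$ to $C'$, stay there for $j$ steps, move to $C$, and stay there for $k-2-j$ steps. The powers of $M_{C'}$ and of $M_C$ converge to positive matrices. Each $j\in\{0,\dots,k-2\}$ therefore contributes at least a fixed positive amount to the right-hand side, which tends to infinity with~$k$.
\end{proof}

For a source $C$ and $x,y\in C$, let $P_n(x,y)$ be the probability that the child of $x$ in $C$ has type $y$ and that generation $n$ from each other child is clean. Then $u_{n+1}=P_nu_n$ on~$C$.

\begin{lemma}\label{lem:source}
Every source $C$ satisfies~\eqref{eq:source}. Moreover, let $\lambda(C)<\infty$, and let $u'_n$ be non-negative vectors on $C$, infinitely many of them non-zero, with $u'_{n+1}\geq P_nu'_n$. Then $u'_n(x)=\Omega(n^{-\lambda(C)})$ for all $x\in C$.
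\end{lemma}

\begin{proof}
Suppose first that $\theta=\lambda(C)$ is finite. By Lemma~\ref{lem:mortal},
\[
P_n=M_C-B/n+O(n^{-2}\log n).
\]
Here $B(x,y)$ is the expectation of the sum of $c$ over the children of $x$ outside $C$, multiplied by the indicator that the child in $C$ has type~$y$. By~\eqref{eq:load} we have $\nu\cdot B\one=\theta$. Since $M_C$ is a positive stochastic matrix, there is a vector $a$ with $a-M_Ca=\theta\one-B\one$.

Let $f_n=\one+a/n$. Then $P_nf_n=\one+(a-\theta\one)/n+O(n^{-2}\log n)$. Thus there is a summable sequence $\delta_n\geq0$ such that, for all large $n$,
\[
(1-\theta/n-\delta_n)\,f_{n+1}\leq P_nf_n\leq(1-\theta/n+\delta_n)\,f_{n+1}.
\]
The matrices $P_n$ are non-negative, so these inequalities can be iterated. For large $n_0$, the products $\prod_{j=n_0}^{n}(1-\theta/j\pm\delta_j)$ are $\Theta(n^{-\theta})$. This gives $u_n=O(n^{-\theta})$.

For large $n$ the matrix $P_n$ is positive. Hence $u'_{n_0}$ is positive for some large $n_0$, and so is at least a positive multiple of $f_{n_0}$. This gives $u'_n=\Omega(n^{-\theta})$. As $C$ is not blocked, we can take $u'_n=u_n$.

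Suppose now that $\lambda(C)=\infty$. If $C$ is blocked, then $u_n=0$ on $C$ for large~$n$. Otherwise some possible child $y\notin C$ has $c(y)=\infty$. For every constant $L$, Lemma~\ref{lem:mortal} gives $h_n(y)\geq L/n$ for all such $y$ and all large~$n$. Replacing these values $h_n(y)$ by $L/n$ can only increase $P_n$. The computation above then gives $u_n=O(n^{-\theta_L})$, where $\theta_L$ is the value of~\eqref{eq:load} with $L$ in place of~$\infty$. For large $L$ we have $\theta_L\geq2$.
\end{proof}

\section{Eventual Synchronization}\label{sec:eventual}

We return to the generations of the original process. The formula $F\forall q$ fails when all generations are dirty. Theorem~\ref{theo:threshold} describes the late generations, but the process must also get through the early ones. We define a set of populations from which it can do both.

Let $\lambda_r(x)=\lambda(C+r)$ if $x$ is in the class $C$, and $\lambda_r(x)=0$ if $x$ is not cyclic. Extend $\lambda_r$ additively to populations.
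\begin{itemize}
\item A population $z$ is \emph{heavy} if $\lambda_r(z)>1$ for all residues~$r$.
\item A \emph{guard} is a type $y$ in a relevant class $C$ such that $C$ is singular or $y$ can have two skeleton children in~$C$. Every relevant class that is not subcritical contains a guard.
\item An \emph{$r$-team} consists of four nodes of types $x_1,\dots,x_4$, where $x_1\to^r y'$ for a bad type $y'$, and $x_2,x_3,x_4\to^r y$ for a common guard~$y$.
\item A residue $r$ is \emph{sure} for $z$ if, for all $n\equiv r\pmod D$, some type in $z$ is outside~$G_n$.
\end{itemize}
A population is \emph{escaping} if it contains a heavy subpopulation and an $r$-team for each residue $r$ that is not sure for it, all pairwise disjoint. The escaping populations form an upward-closed set. A \emph{dirty run} is a finite sequence of dirty populations, each a possible successor of the previous one. The algorithm searches for a dirty run that ends in an escaping population.

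\begin{theorem}\label{theo:expspace}
Given a rational branching process, a type $x$, and atomic propositions $p,q$, deciding whether $\PP_x(p\untila q)=1$ is EXPSPACE-complete. The same holds for $F\forall q$.
\end{theorem}

\begin{proof}
{\bf Upper bound.}
The formula $p\untila q$ fails if and only if either all generations are dirty, or for some $n$ the generations $0,\dots,n$ are dirty and generation $n$ contains a node violating~$p$. Let $U$ be the upward-closed set of populations that are escaping or contain a type violating~$p$. By Lemma~\ref{lem:escape} below, failure is possible if and only if some dirty run from $x$ ends in~$U$.

Let $N\geq1$ be the least integer such that $N\lambda(C)>1$ for all classes $C$ of positive load. A minimal escaping population needs at most $N$ nodes per residue to be heavy, four nodes per team, and one node per type to preserve the sure residues. So the minimal elements of $U$ have size at most $V=D(N+4)+d$. By Remark~\ref{rmk:compute}, $V$ is at most doubly exponential. By Lemma~\ref{lem:rackoff} below, it suffices to consider runs whose length is at most a doubly exponential bound~$L$.

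We guess such a run step by step, by guessing how many nodes use each rule. We only need to keep the ancestors of one bad node per generation and of $V$ nodes in the last generation. Hence all coordinates can be truncated at $L+1+V$ and stored in exponential space. To test whether the last population is escaping, we guess the teams, check that the remainder is heavy, and compute the sure residues from the sets $G_{r+nD}$ with $n\leq2^d$. Savitch's theorem gives the upper bound.

{\bf Lower bound.}
We reduce from control-state reachability in vector addition systems with states, which is EXPSPACE-hard~\cite{Lip76}. There are counters $1,\dots,k$, initially zero, and each transition increments or decrements one counter. Counters must stay non-negative. Add a transition $\delta_0$ without effect that enters the initial state.

The process works in rounds with slots $0,\dots,k$. It has \emph{controller} types $\langle\delta,j\rangle$ for transitions $\delta$ and slots $j$, \emph{token} types $[i,j]$ for counters $i$ and slots $j$, and three types {\sf idle}, {\sf spent}, and {\sf final}. The root has type $\langle\delta_0,0\rangle$, and all choices below are uniform.
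\begin{itemize}
\item For $j<k$, the type $\langle\delta,j\rangle$ has the single child $\langle\delta,j+1\rangle$.
\item The type $\langle\delta,k\rangle$ has one child chosen among {\sf idle}, the types $\langle\delta',0\rangle$ such that $\delta'$ leaves the target state of $\delta$, and {\sf final} if that state is the one to be reached. If $\delta$ increments counter $i$, it has a second child $[i,0]$.
\item The type $[i,j]$ has the single child $[i,(j+1)\bmod(k+1)]$, except that $[i,i-1]$ chooses between $[i,i]$ and {\sf spent}.
\item The types {\sf spent} and {\sf idle} have the child {\sf idle}, and {\sf final} has the child {\sf final}.
\end{itemize}
The bad types are {\sf spent}, {\sf final}, and all controller types except the types $\langle\delta,i\rangle$ where $\delta$ decrements counter~$i$.

Suppose that some execution reaches the required state. With positive probability the controller follows it and becomes {\sf final}, while exactly one token of the appropriate counter is spent at each decrement. Then all generations are dirty.

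Conversely, almost surely the controller becomes {\sf idle} or {\sf final}, and all tokens are spent. So if it is possible that all generations are dirty, then some tree contains {\sf final} and has only dirty generations. In this tree, a token of counter $i$ is spent at each decrement of counter~$i$. These tokens come from distinct earlier increments, so the controller follows a legal execution. Thus the state is reachable if and only if $F\forall q$ has probability less than~$1$. The result follows because EXPSPACE is closed under complement.
\end{proof}

The first of the two lemmas removes the probabilities from the problem.

\begin{lemma}\label{lem:escape}
It is possible that all generations from $x$ are dirty if and only if some dirty run from $x$ ends in an escaping population.
\end{lemma}

\begin{proof}
{\bf From an escaping population.}
Let $z$ be escaping, with heavy subpopulation~$z'$. With positive probability, every node of $z'$ in a singular or supercritical SCC has an infinite line of descendants in that SCC. On this event, the forest grown from $z'$ has $\Lambda_r>1$ for all~$r$. By Theorem~\ref{theo:threshold}, there is $n_0$ such that, with positive probability, all generations $n\geq n_0$ of this forest are dirty.

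We claim that an $r$-team can make all generations $n<n_0$ with $n\equiv r\pmod D$ dirty. At depth $r$ it can produce a bad node and three nodes of a guard type $y$ in a class~$C$. Every type of $C$ can have a bad skeleton child. If $C$ is singular, then a child in $C$ is produced as well, and the step can be repeated. Otherwise we maintain one node of type $y$ and two further nodes in~$C$. In each skeleton step, the first produces two children in $C$, the second a child of type $y$, and the third a bad child. This proves the claim.

The teams and $z'$ evolve independently, and the generations at sure residues are always dirty. So it is possible that all generations from $z$ are dirty. A dirty run to $z$ has positive probability, which proves one direction.

{\bf Reaching an escaping population.}
We first show that from every heavy population $z'$ it is possible to reach an escaping one. Let each cyclic node of $z'$ keep one line of descendants in its SCC. For each residue $r$, choose a node of $z'$ with positive $\lambda_r$, and let $C$ be the class of its line at the depths congruent to~$r$.
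\begin{itemize}
\item If $C$ is blocked, then all late generations congruent to $r$ are dirty with probability~$1$. So $r$ is sure for every population reached at a large depth divisible by~$D$.
\item If $C$ is supercritical, then it is relevant and the line can split inside~$C$. One branch continues the line and the other moves to a guard of~$C$.
\item Otherwise $C$ is singular, and by~\eqref{eq:load} we have $C\Rightarrow C'$ for some relevant class $C'\neq C$ that is not subcritical. The line can produce a guard of $C'$ while continuing in~$C$.
\end{itemize}
In the last two cases we repeat the operation until we have four nodes of one guard type $y$ outside the lines. We keep them alive using $y\Rightarrow y$. We treat the residues one after the other, and stop at a large depth $n$ divisible by~$D$. From depth $n+r-D$, three of the four nodes follow paths of length $D$ to $y$, and the fourth follows a path of length $D$ to a bad type. At depth $n$ they form an $r$-team. The lines are then in their initial classes and form a heavy population. So generation $n$ is escaping.

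Now consider the event that all generations from $x$ are dirty. By Theorem~\ref{theo:threshold}, almost surely on this event, some finite set of paths has total load greater than $1$ at every residue. All late generations then contain a heavy subpopulation of a fixed size, and there are finitely many populations of that size. So the conditional probability that some generation is escaping stays bounded away from~$0$. By (F2), some generation is escaping. If the event is possible, this gives the required dirty run.
\end{proof}

In Remark~\ref{rmk:example}, start from one server and one job. For $t<1/2$ the server is heavy, and a dirty run can create eight jobs, which form two teams. Thus $F\forall q$ holds almost surely exactly when $t\geq1/2$.

The second lemma adapts Rackoff's induction~\cite{Rac78}; see~\cite{BFP12} for an adaptation to a class of affine nets. Here all nodes move at every step, so a large coordinate may become zero. We therefore follow large coordinates around cycles.

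\begin{lemma}\label{lem:rackoff}
Let $b$ be the maximum length of a rule, and let $U$ be an upward-closed set whose minimal elements have size at most $V\geq1$. If some dirty run from $x$ ends in $U$, then there is one of length at most $(bV+1)^{2^{\mathrm{poly}(d)}}$.
\end{lemma}

\begin{proof}
A \emph{configuration} $(z,W)$ consists of a set $W\subseteq T$ of types in unlimited supply and a population $z$ over $T\setminus W$. Let $\Post(W)$ be the set of $\to$-successors of~$W$. A step leads to $(z',\Post(W))$, where $z'$ is a possible successor of $z$ with the types in $\Post(W)$ removed. A configuration is dirty if $z$ or $W$ contains a bad type. It is in $U$ if $z+V\one_W\in U$. For $W=\emptyset$ we recover the usual notions.

For each cyclic type $y$, fix a simple cycle through~$y$. The \emph{width} of $W$ is the number of pairs $(y,i)$ such that the $i$th type of the cycle of $y$ is in~$W$. It is at most $d^2$. Shifting $i$ along each cycle shows that $\Post$ does not decrease the width. Adding a new cyclic type to $W$ increases it.

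Let $\ell_j$ be the supremum of the lengths of shortest dirty runs into $U$, over the configurations of width at least $j$ that have such a run. We set $\sup\emptyset=0$, so $\ell_{d^2+1}=0$. Let $H=\ell_{j+1}+1+V$. We show that
\begin{equation}\label{eq:rackoff}
\ell_j\leq d+\big(d(d+1)Hb^d+2\big)^d+\ell_{j+1}.
\end{equation}
Iterating this $d^2+1$ times proves the lemma.

Take a shortest dirty run $(z_0,W_0),(z_1,W_1),\dots$ into $U$, where $W_0$ has width at least~$j$. Let $m$ be the first index such that $z_m(y)\geq H$ for some cyclic $y$, or the last index if there is none. For $d\leq i<m$, every node of $z_i$ has a cyclic node among itself and its $d$ nearest ancestors. Hence $z_i$ has size at most $d(d+1)Hb^d$. The configurations of a shortest run are distinct, so $m\leq d+(d(d+1)Hb^d+2)^d$.

If $y$ exists, then remove its nodes from $z_m$ and add $y$ to $W_m$. The new configuration still has a dirty run into $U$, because every node removed from the rest of the run has a type in unlimited supply. Its width is at least $j+1$, so it has such a run of length at most $\ell_{j+1}$.

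We simulate this short run from $(z_m,W_m)$. The counted nodes use the same rules as in the short run. After $i$ steps, the only types that may be missing are those in $\Post^i(\{y\})$. They are needed for at most one bad node in each configuration and for at most $V$ nodes at the end. For each of these at most $H$ needs, a separate node of type $y$ follows a path to the required type. This proves~\eqref{eq:rackoff}.
\end{proof}

\section{CTL* + Recurrent Synchronization}\label{sec:star}

The logic \logic{} extends CTL* with state formulas $GF\psi$, where
\[
\psi::=\forall\varphi\mid\lnot\psi\mid\psi\lor\psi
\]
and $\varphi$ ranges over the state formulas of the extended logic. A generation satisfies $\forall\varphi$ if all its nodes satisfy $\varphi$, and the Boolean connectives have their usual meaning. The formula $GF\psi$ holds if infinitely many generations satisfy~$\psi$. We let $\exists\varphi\equiv\lnot\forall\lnot\varphi$ and $FG\psi\equiv\lnot GF\lnot\psi$.

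The logic contains the operators $GF\forall$, $GF\exists$, $FG\forall$, and $FG\exists$ of~\cite{CD16}. It also contains formulas such as $FG(\exists p\to\exists q)$, which says that from some point on, $q$ holds somewhere whenever $p$ holds somewhere.

We use MSO over ordered trees labeled by types. The theorem of~\cite{NPS23} states that, if the nodes of the infinite binary tree are labeled independently and uniformly from a finite alphabet, then the probability of an MSO sentence is a computable algebraic number. It applies to rational branching processes as well. Indeed, their tree can be defined in MSO inside such a binary tree, by placing the children at fixed positions below their parent and letting the random label of a node select its rule.

\begin{theorem}\label{theo:regular}
Given a rational branching process and a \logic{} formula $\varphi$, one can compute an MSO sentence that is almost surely equivalent to $\varphi$ from every type~$x$. Hence $\PP_x(\varphi)$ is a computable algebraic number. Moreover, for \logic{} formulas $\varphi_1,\varphi_2$, it is decidable whether $\PP_x(\varphi_1\untila\varphi_2)=1$.
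\end{theorem}

\begin{proof}
We proceed by induction on~$\varphi$. An almost-sure equivalence from every type holds almost surely at all nodes simultaneously. The operators of CTL* are definable in MSO, and $GF$ distributes over disjunction. So it suffices to consider
\[
GF(\forall\chi_0\land\exists\chi_1\land\dots\land\exists\chi_m),
\]
where the $\chi_i$ are MSO sentences evaluated in subtrees.

Let $k$ bound the quantifier rank of the $\chi_i$. Annotate each node with the rank-$k$ MSO theory $\tau$ of its subtree. There are finitely many such theories, each given by a computable sentence. By the composition method, the theory of a tree is determined by the type of its root and by the theories of the immediate subtrees~\cite{She75}. The numbers $p_{x,\tau}=\PP_x(\tau)$ are algebraic and computable by~\cite{NPS23}.

Conditioned on the theory at the root, the annotated tree is again generated by a branching process. Its types are the pairs $(x,\tau)$ with $p_{x,\tau}>0$. If $\tau_1,\dots,\tau_l$ compose to $\tau$ under a root of type $x$, then the rule $(y_1,\tau_1)\cdots(y_l,\tau_l)$ of $(x,\tau)$ has probability
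\[
\Delta(x)(y_1\cdots y_l)\cdot\frac{p_{y_1,\tau_1}\cdots p_{y_l,\tau_l}}{p_{x,\tau}}.
\]
Indeed, over a finite annotated prefix, the product of these numbers telescopes to the conditional probability of that prefix.

In the annotated process each $\chi_i$ is a set of types. Declare bad the types that violate~$\chi_0$. The loads are computable by Remark~\ref{rmk:compute}. By Lemma~\ref{lem:pattern} below, the formula is almost surely equivalent to a disjunction over residues $r$ of the conjunction of two conditions. The first is $\Lambda_r\leq1$. It says that no set of at most $N$ paths has total load greater than $1$, with $N$ defined as in the proof of Theorem~\ref{theo:expspace}. The second says that at most $m$ distinct paths exist whose final classes match an entry of a computable finite list. The annotation, the depth modulo $D$, and the final class of a path are definable in MSO. Hence so are both conditions.

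The claim on $\PP_x(\varphi)$ follows from~\cite{NPS23}. For the last claim, annotate the process for $\varphi_1$ and $\varphi_2$, and run the algorithm of Theorem~\ref{theo:expspace} from each type $(x,\tau)$. That algorithm uses the values of the probabilities only to compute the loads, so it also terminates and is correct for algebraic probabilities.
\end{proof}

It remains to add existential requirements to Theorem~\ref{theo:threshold}. Let $Y_1,\dots,Y_m$ be sets of types. For $I\subseteq\{1,\dots,m\}$, a population is \emph{$I$-clean} if it is clean and meets $Y_i$ for all $i\in I$. Let $G_n^I$ be the set of types from which it is possible that generation $n$ is $I$-clean. A class $C$ \emph{supplies} $I$ if $C\cap G^I_{nD}\neq\emptyset$ for infinitely many~$n$. This is decidable. The family $(G^I_{n+1})_I$ is computed from $(G^I_n)_I$ by distributing $I$ among the children of a rule, so the sequence of families is ultimately periodic.

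\begin{lemma}\label{lem:pattern}
For every residue $r$, almost surely the following are equivalent:
\begin{itemize}
\item infinitely many generations $n\equiv r\pmod D$ are $\{1,\dots,m\}$-clean;
\item $\Lambda_r\leq1$, and there are a partition $I_1,\dots,I_l$ of $\{1,\dots,m\}$ and distinct infinite paths $\rho_1,\dots,\rho_l$ such that each $C_r(\rho_j)$ supplies~$I_j$.
\end{itemize}
\end{lemma}

\begin{proof}
We work in the skeleton started at depth~$r$.

Assume the first condition. Then $\Lambda_r\leq1$ by Theorem~\ref{theo:threshold}. In each of the given generations, choose a witness node for each~$Y_i$. The tree is finitely branching, so along some subsequence the paths to the $i$th witnesses converge to an infinite path, for every~$i$. Partition the indices according to this limit path. For a limit path $\rho_j$, choose a node on it in its final class. In infinitely many generations, the descendants of this node are clean and include the witnesses for~$I_j$. Hence $C_r(\rho_j)$ supplies~$I_j$.

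Assume the second condition, and let $C_j=C_r(\rho_j)$. Almost surely each $C_j$ is singular or supercritical. All late generations are settled, have constant numbers of nodes in the sources, and contain distinct nodes in $C_1,\dots,C_l$. For $x\in C_j$, let $u'_n(x)$ be the probability that generation $n$ from $x$ is $I_j$-clean.

If $C_j$ is relevant, then it is a source of finite load and $u'_{n+1}\geq P_nu'_n$. Lemma~\ref{lem:source} gives $u'_n(x)=\Omega(n^{-\lambda(C_j)})$.

If $C_j$ is irrelevant, then all generations from $x$ are clean. Fix $y\in C_j$ and $k$ with $u'_k(y)>0$. With probability bounded below, $x$ has a descendant in $C_j$ in generation $n-k-1$, and this descendant has a child of type~$y$. Thus $u'_n(x)=\Omega(1)$.

Now let $A_n$ be the event that generation $n$ is $\{1,\dots,m\}$-clean. The upper bound in~\eqref{eq:twosided} still holds for all settled populations with the fixed numbers of nodes in the sources. By independence, the lower bound holds, with a uniform $\kappa>0$, for those that contain distinct nodes in $C_1,\dots,C_l$. The second-moment argument uses the lower bound only for the initial population. Together with (F2), it shows as before that infinitely many $A_n$ occur.
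\end{proof}

\begin{remark}\label{rmk:mahler}
The first two claims of Theorem~\ref{theo:regular} fail for $F\forall q$. Consider the binary tree whose root violates $q$ and whose other nodes satisfy $q$ independently with probability $1/2$. The probability of $F\forall q$ is
\[
1-\prod_{n\geq1}\big(1-2^{-2^n}\big).
\]
Mahler~\cite{Mah29} proved that $\prod_{n\geq0}(1-\alpha^{2^n})$ is transcendental for algebraic $\alpha$ with $0<|\alpha|<1$. Taking $\alpha=1/4$ shows that this probability is transcendental. By~\cite{NPS23}, no MSO sentence is almost surely equivalent to $F\forall q$ on this process.
\end{remark}

\section{Conclusion}

On a finite branching process, weak synchronization is almost surely a weighted count of infinite paths, with weights that depend on variances. For rational processes this gives exact probabilities for \logic{} and the exact complexity of almost-sure eventual synchronization.

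Several questions remain. We have not treated the operator $\mathcal U\exists$, nested occurrences of $\mathcal U\forall$, or the comparison of the probability of $F\forall q$ with an arbitrary rational threshold. One may also ask whether almost-sure satisfaction is decidable for every $\omega$-regular property of the sequence of sets of types present in the generations. This would require understanding how the clean generations of different critical classes interleave. Another direction is to add a controller, who would have to choose between rules with equal means and different variances.

\end{document}
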